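\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Randomized weakly admissible meshes without matrix concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Narayan showed that independent random samples almost surely form asymptotic weakly admissible meshes for nested spaces of bounded functions whose Bernstein--Markov factors grow polynomially in the dimension. For smooth functions on a convex body, under a positivity condition on gradients and a growth condition on weighted coverings, they also obtained asymptotic admissible meshes. We give a short, self-contained proof of their theorem with the same sampling measures and exponents. The matrix Chernoff inequality behind the weakly admissible case is replaced by the energy inequality for one step of the Kaczmarz iteration, which we average once and sum once. In the admissible case we keep the original covering strategy and replace its geometric lemmas by a dilation.
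\end{abstract}

\noindent\textbf{Keywords:} Admissible meshes, Kaczmarz iteration, Norming sets, Random sampling, Weighted covering

\section{Introduction}

\subsection{Background}

Many approximation methods see a function only on a finite set, and need its values there to control its size everywhere. Let $V_0\subset V_1\subset\cdots$ be spaces of functions on $D\subset\R^d$, with strictly increasing dimensions $N_n$. Finite sets $\calA_n\subset D$ form a \emph{weakly admissible mesh} (WAM) with exponents $(a,b)$ if
\begin{align}\label{eq:wam}
 \sup_{x\in D}|v(x)|&\le k_bN_n^b\max_{x\in\calA_n}|v(x)|\quad\forall v\in V_n, & |\calA_n|&\le k_aN_n^a,
\end{align}
with $k_a,k_b$ independent of $n$. The case $b=0$ is called an \emph{admissible mesh} (AM). These notions were introduced for polynomials by Calvi and Levenberg \cite{CL}. Xu and Narayan \cite{XN} extended them to general spaces and proved that three i.i.d.\ sampling schemes achieve \eqref{eq:wam} for all large $n$.

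For two of those schemes, the main difficulty is to bound an empirical Gram matrix from below with only logarithmic oversampling. In \cite{XN} this bound is quoted from \cite{CDL,CM}, which deduce it from Tropp's matrix Chernoff inequality \cite{Tropp}, itself proved with Lieb's concavity theorem. The recent survey \cite[Section 3.2]{DKT} takes the same route. Other proofs of such bounds use the noncommutative Khintchine inequality \cite{Rud} or the Golden--Thompson inequality \cite{AW,Oli}. Barrier methods give norming sets with fewer points \cite{CD,KPUU}, but those points are not i.i.d. We show that the required lower bound follows in a few lines from the inequalities of Cauchy--Schwarz and Markov.

\subsection{Contributions of this paper}

We give a simpler proof of \cite[Theorem 1.1]{XN}, stated here with the standing assumptions of that paper written out. The measures $\mu_{V_n}$ and $\nu_n$ are defined in \eqref{eq:muV} and \eqref{eq:nu}, and the growth exponents $q^*$ and $p^*$ in \eqref{eq:q} and \eqref{eq:p}.

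\begin{theorem}[Main results]\label{thm:main}
Let $\mu$ be a probability measure on $\R^d$ with support $D$. Let $V_0\subset V_1\subset\cdots\subset L^2_\mu(D)$ be spaces of bounded functions with finite, strictly increasing dimensions $N_n\ge1$, and let $\epsilon>0$. In each case below there are explicit deterministic sample sizes $M_n$ and deterministic constants $k_a,k_b$ with the following property. If $\calA_n$ consists of $M_n$ i.i.d.\ samples from $\rho_n$, then with probability $1$, \eqref{eq:wam} holds for all sufficiently large $n$.
\begin{itemize}
\item If $q^*<\infty$, one can take $\rho_n=\mu$, $a=q^*+\epsilon$ and $b=\frac{q^*}{2}+\epsilon$; see Theorem \ref{thm:mu}.
\item If $q^*<\infty$, one can take $\rho_n=\mu_{V_n}$, $a=1+\epsilon$ and $b=\frac{q^*+1}{2}+\epsilon$; see Theorem \ref{thm:muV}.
\item Suppose that $D$ is compact and convex with nonempty interior, that $V_n\subset C^1(D)$, and that at no point of $D$ do the gradients of all elements of $V_n$ vanish. If $p^*<\infty$, one can take $\rho_n=\nu_n$, $a=p^*+\epsilon$ and $b=0$; see Theorem \ref{thm:nu}.
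\end{itemize}
\end{theorem}

Adding points to a mesh preserves the first inequality in \eqref{eq:wam}, so any larger sample sizes of order $O(N_n^a)$ also work. In particular, this covers the sizes used in \cite[Theorems 4.4 and 4.7]{XN}. The latter theorem assumes $1\in V_0$, which we do not need. Corollary \ref{cor:better} lowers $b$ in the second case to $\frac{q^*}{2}+\epsilon$, at the cost of an $\epsilon$-dependent constant factor in $M_n$.

The first two cases both come from Lemma \ref{lem:main}. Its proof runs the Kaczmarz iteration along the sample, and has two halves, each with clear precedents.
\begin{itemize}
\item The iteration contracts in mean square. This is the argument of Strohmer and Vershynin \cite{SV}. Shin and Xiu \cite{SX} applied it to function approximation, and \cite[Theorem 7.1]{HNTW} gives operator norm bounds for products of random contractions.
\item If the iteration contracts, then the sample is norming. This uses the telescoping energy identity familiar from the work of Kwapie\'n and Mycielski \cite{KM}. For orthogonal projections, the implication is a form of Gao's quantum union bound \cite{Gao}, which is used in \cite[Lemma 4]{AAV} to bound spectral gaps from below.
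\end{itemize}
Our contribution is to observe that the two halves together can replace matrix concentration in this problem. We are not aware of an earlier use of them for this purpose, and we prove both in full. For the third case, the plan of placing a sample in every ball of a weighted covering is that of \cite{XN}. We shorten it by using the standard dilation of a convex set in place of the interior cone and measure density lemmas.

The proof bypasses the two-sided Gram matrix estimates quoted in \cite{XN}, and does not reprove them. For a fixed space and samples from $\mu$, our norming constant exceeds that of \cite[Theorem 4.3]{XN} by a factor of order $\sqrt{\log N_n}$. This factor has no effect on Theorem \ref{thm:main}.

Section \ref{sec:notation} fixes notation, summarized in Table \ref{tab:notation}. Section \ref{sec:wam} proves the first two cases. Section \ref{sec:cover} recalls weighted coverings, and Section \ref{sec:am} proves the third case.

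\begin{table}[ht]
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
$\phi_x$, $K(x)$ & representer of evaluation at $x$, and its squared norm\\
$K_n$, $q^*$ & Bernstein--Markov factor of $V_n$, and its growth exponent\\
$R_n$ & Euclidean size of the gradients of an orthonormal basis of $V_n$\\
$\mu_V$, $\nu_n$ & probability measures proportional to $K\dd\mu$ and to $R_n^d\dd x$\\
$D_y$ & part of $D$ in the ball of a weighted covering centered at $y$\\
$Q_n$, $p^*$ & infimal cost of a weighted covering, and its growth exponent\\
\bottomrule
\end{tabular}
\caption{Principal symbols.}\label{tab:notation}
\end{table}

\section{Notation}\label{sec:notation}

\subsection{Function spaces}

Functions may be real or complex and are defined at every point of $D$. We write
\[
 \langle f,g\rangle_\mu=\int_D f\bar g\dd\mu,\qquad
 \|f\|_{2,\mu}^2=\langle f,f\rangle_\mu,\qquad
 \|f\|_\infty=\sup_D|f|,\qquad
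 \|f\|_{\infty,\calA}=\max_{\calA}|f|.
\]
Let $V$ be a space of bounded functions with an $L^2_\mu$-orthonormal basis $v_1,\dots,v_N$. For $x\in D$ put
\[
 \phi_x=\sum_{i=1}^N\overline{v_i(x)}\,v_i,\qquad
 K(x)=\|\phi_x\|_{2,\mu}^2=\sum_{i=1}^N|v_i(x)|^2,\qquad
 K_\mu(V)=\sup_D K.
\]
Then $v(x)=\langle v,\phi_x\rangle_\mu$ for $v\in V$. Since $\mu(D)=1$, this and Cauchy--Schwarz give
\begin{equation}\label{eq:nik}
 \|v\|_{2,\mu}^2\le\|v\|_\infty^2\le K_\mu(V)\|v\|_{2,\mu}^2,\qquad v\in V.
\end{equation}

\subsection{The induced measure and the constant $q^*$}

Because $\int_D K\dd\mu=N$, we have $K_\mu(V)\ge N$, and
\begin{equation}\label{eq:muV}
 \mathrm{d}\mu_V=\frac{K}{N}\dd\mu
\end{equation}
is a probability measure. For the sequence $\{V_n\}$ we set
\begin{equation}\label{eq:q}
 K_n=K_\mu(V_n),\qquad q^*=\limsup_{n\to\infty}\frac{\log K_n}{\log N_n}.
\end{equation}
When $q^*$ is finite, $K_n\le N_n^{q^*+o(1)}$ as $n\to\infty$.

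\subsection{Asymptotic meshes}\label{sec:BC}

\begin{definition}
A finite set $\calA\subset D$ is \emph{$C$-norming} for $V$ if $\|v\|_\infty\le C\|v\|_{\infty,\calA}$ for every $v\in V$. A sequence $\{\calA_n\}$ satisfying \eqref{eq:wam} for all sufficiently large $n$ is an \emph{asymptotic WAM}, and an \emph{asymptotic AM} if $b=0$.
\end{definition}

Since $N_n\ge n+1$, the series $\sum_nN_n^{-s}$ converges for $s>1$. By the Borel--Cantelli lemma, random sets $\calA_n$ of at most $M_n$ points therefore form an asymptotic WAM with exponents $(a,b)$ almost surely, provided that there are deterministic numbers $C_n$ and $s>1$ with
\begin{equation}\label{eq:goal}
 M_n=O(N_n^a),\qquad C_n=O(N_n^b),\qquad
 \Pr[\calA_n\text{ is not $C_n$-norming for }V_n]=O(N_n^{-s}).
\end{equation}
The constants $k_a=\sup_nM_nN_n^{-a}$ and $k_b=\sup_nC_nN_n^{-b}$ are then deterministic, and no independence between different $n$ is required. We will verify \eqref{eq:goal} in each case.

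\section{Randomized weakly admissible meshes}\label{sec:wam}

\subsection{A one-sided estimate}

\begin{lemma}\label{lem:main}
Let $V$ be an $N$-dimensional Hilbert space and let $L\ge1$. Let $u_1,\dots,u_M$ be independent random vectors in $V$ such that $\|u_m\|\le1$ and $\E|\langle v,u_m\rangle|^2=\|v\|^2/L$ for every $v\in V$. Then, with probability at least $1-4Ne^{-M/L}$,
\begin{equation}\label{eq:frame}
 \|v\|^2\le4\sum_{m=1}^M|\langle v,u_m\rangle|^2\qquad\forall v\in V.
\end{equation}
In particular, if $M\ge3L\log(2N)$, then \eqref{eq:frame} fails with probability at most $N^{-2}$.
\end{lemma}

\begin{proof}
Define random linear maps $T_0=I,T_1,\dots,T_M$ on $V$ by
\[
 T_mv=T_{m-1}v-c_m(v)\,u_m,\qquad c_m(v)=\langle T_{m-1}v,u_m\rangle.
\]
Expanding the square and using $\|u_m\|\le1$ gives
\begin{equation}\label{eq:energy}
 \|T_mv\|^2\le\|T_{m-1}v\|^2-|c_m(v)|^2.
\end{equation}

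First, \emph{average} \eqref{eq:energy} for a fixed $v$. As $u_m$ is independent of $T_{m-1}$, we have $\E|c_m(v)|^2=\E\|T_{m-1}v\|^2/L$, so $\E\|T_Mv\|^2\le(1-1/L)^M\|v\|^2$. For an orthonormal basis $v_1,\dots,v_N$, the operator norm of $T_M$ thus satisfies
\[
 \E\|T_M\|^2\le\sum_{i=1}^N\E\|T_Mv_i\|^2\le Ne^{-M/L}.
\]
By Markov's inequality, $\|T_M\|\le\frac12$ with probability at least $1-4Ne^{-M/L}$.

Now fix an outcome with $\|T_M\|\le\frac12$, take any $v\in V$, and \emph{sum} \eqref{eq:energy} over $m$. This gives $\sum_m|c_m(v)|^2\le\|v\|^2$. Since $v=T_Mv+\sum_mc_m(v)u_m$, Cauchy--Schwarz yields
\[
 \|v\|^2=\langle T_Mv,v\rangle+\sum_{m=1}^Mc_m(v)\langle u_m,v\rangle
 \le\frac12\|v\|^2+\|v\|\Big(\sum_{m=1}^M|\langle v,u_m\rangle|^2\Big)^{1/2},
\]
and \eqref{eq:frame} follows.
\end{proof}

The two sampling schemes correspond to two ways of scaling $\phi_x$ into the unit ball. In the proofs below, $\phi_x$ and $K(x)$ refer to $V=V_n$, and $X_1,\dots,X_{M_n}$ are the samples that make up $\calA_n$.

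\subsection{Sampling from $\mu$}

\begin{theorem}\label{thm:mu}
Assume $q^*<\infty$, and let $\calA_n$ consist of $M_n=\lceil3K_n\log(2N_n)\rceil$ i.i.d.\ samples from $\mu$. For every $\epsilon>0$, $\{\calA_n\}$ is almost surely an asymptotic WAM with $a=q^*+\epsilon$ and $b=\frac{q^*}{2}+\epsilon$.
\end{theorem}

\begin{proof}
The vectors $u_m=\phi_{X_m}/\sqrt{K_n}$ have norm at most $1$, and $\langle v,u_m\rangle_\mu=v(X_m)/\sqrt{K_n}$. So Lemma \ref{lem:main} applies with $L=K_n$. Together with \eqref{eq:nik}, it shows that with probability at least $1-N_n^{-2}$,
\[
 \|v\|_\infty^2\le K_n\|v\|_{2,\mu}^2\le4\sum_{m=1}^{M_n}|v(X_m)|^2\le4M_n\|v\|_{\infty,\calA_n}^2\qquad\forall v\in V_n.
\]
Since $M_n\le N_n^{q^*+o(1)}$, \eqref{eq:goal} holds with $C_n=2\sqrt{M_n}$.
\end{proof}

\subsection{Sampling from $\mu_V$}

\begin{theorem}\label{thm:muV}
Assume $q^*<\infty$, and let $\calA_n$ consist of $M_n=\lceil3N_n\log(2N_n)\rceil$ i.i.d.\ samples from $\mu_{V_n}$. For every $\epsilon>0$, $\{\calA_n\}$ is almost surely an asymptotic WAM with $a=1+\epsilon$ and $b=\frac{q^*+1}{2}+\epsilon$.
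\end{theorem}

\begin{proof}
Almost surely $K(X_m)>0$, so $u_m=\phi_{X_m}/\sqrt{K(X_m)}$ is a unit vector. Every $v\in V_n$ vanishes where $K$ does, hence
\[
 \E|\langle v,u_m\rangle_\mu|^2=\int_{\{K>0\}}\frac{|v|^2}{K}\,\frac{K}{N_n}\dd\mu=\frac{\|v\|_{2,\mu}^2}{N_n}.
\]
By \eqref{eq:nik} and Lemma \ref{lem:main} with $L=N_n$, with probability at least $1-N_n^{-2}$,
\[
 \|v\|_\infty^2\le4K_nS\,\|v\|_{\infty,\calA_n}^2\quad\forall v\in V_n,
 \qquad\text{where } S=\sum_{m=1}^{M_n}\frac1{K(X_m)}.
\]
By \eqref{eq:muV}, $\E S\le M_n/N_n$. Markov's inequality then gives, for any $t>0$,
\begin{equation}\label{eq:t}
 \Pr[\calA_n\text{ is not $C_n$-norming for }V_n]\le N_n^{-2}+N_n^{-t},\qquad
 C_n=2\sqrt{K_nM_nN_n^{t-1}}.
\end{equation}
Here $M_n=N_n^{1+o(1)}$ and $C_n\le N_n^{(q^*+t)/2+o(1)}$. Taking $t=1+\epsilon$ proves \eqref{eq:goal}.
\end{proof}

The following improvement is not needed for Theorem \ref{thm:main}. When $1\in V_0$, its exponent can also be read from the two-sided estimate of \cite{CM}, by applying the upper bound to the constant function.

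\begin{corollary}\label{cor:better}
Assume $q^*<\infty$ and $0<\epsilon\le1$. If the sample size in Theorem \ref{thm:muV} is multiplied by $J=\lceil2/\epsilon\rceil$, then its conclusion holds with $a=1+\epsilon$ and $b=\frac{q^*}{2}+\epsilon$.
\end{corollary}

\begin{proof}
Split the sample into $J$ independent blocks of size $M_n$, and apply \eqref{eq:t} to each with $t=\epsilon$. The whole sample is $C_n$-norming unless every block fails, which has probability at most $(2N_n^{-\epsilon})^J\le2^JN_n^{-2}$.
\end{proof}

\section{Weighted coverings}\label{sec:cover}

This section recalls the objects of \cite[Section 5]{XN} that enter the third case of Theorem \ref{thm:main}, whose assumptions on $D$ and $V_n$ are now in force. For an orthonormal basis $v_1,\dots,v_{N_n}$ of $V_n$, put
\begin{equation}\label{eq:nu}
 R_n(x)=\Big(\sum_{i=1}^{N_n}\|\nabla v_i(x)\|^2\Big)^{1/2},\qquad
 \mathrm{d}\nu_n(x)=\frac{R_n(x)^d\dd x}{\int_DR_n(z)^d\dd z},\qquad x\in D.
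\end{equation}
By assumption $R_n$ is continuous and positive on $D$.

Let $B_c(y)$ be the closed Euclidean ball of radius $c$ about $y$, and let $H(y,c)=\max_{B_c(y)\cap D}R_n$ for $y\in D$. For the weight $1/R_n$ and the scale $(3\max_DR_n)^{-1}$, the largest radius permitted at $y$ in \cite{XN} is
\[
 r_y=\max_{c\ge0}\,\min\Big\{c,\frac1{3H(y,c)}\Big\}.
\]
The function $H(y,\cdot)$ is positive and nondecreasing. It is also continuous, since $R_n$ is uniformly continuous and, by convexity, every point of $B_{c+h}(y)\cap D$ lies within $h$ of $B_c(y)\cap D$. The maximum is therefore attained where the two entries agree. Writing $D_y=B_{r_y}(y)\cap D$, we obtain the only property of the radius that we use:
\begin{equation}\label{eq:radius}
 \max_{D_y}R_n=\frac1{3r_y}.
\end{equation}

\begin{definition}[Weighted coverings and the constant $p^*$]
A \emph{weighted covering} for $V_n$ is a finite set $\calN\subset D$ with $D=\bigcup_{y\in\calN}D_y$. Such sets exist by compactness. Set
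\begin{equation}\label{eq:p}
 G_\calN=\max_{y\in\calN}\Big(\frac{\max_{D_y}R_n}{\min_{D_y}R_n}\Big)^d,\qquad
 Q_n=\inf_\calN|\calN|G_\calN,\qquad
 p^*=\limsup_{n\to\infty}\frac{\log Q_n}{\log N_n},
\end{equation}
where the infimum runs over the weighted coverings for $V_n$.
\end{definition}

\section{Randomized admissible meshes}\label{sec:am}

Let $\Delta$ be the diameter of $D$, let $\vol$ denote Lebesgue measure, and put $\omega_d=\vol(B_1(0))$ and $C_D=\omega_d\Delta^d/\vol(D)\ge1$.

\begin{theorem}\label{thm:nu}
Let $D$ be compact and convex with nonempty interior, let $V_n\subset C^1(D)$ with $R_n>0$ on $D$, and assume $p^*<\infty$. Let $\calA_n$ consist of $M_n=\lceil6C_DQ_n\log(2Q_n)\rceil$ i.i.d.\ samples from $\nu_n$. For every $\epsilon>0$, $\{\calA_n\}$ is almost surely an asymptotic AM with $a=p^*+\epsilon$ and $k_b=3$.
\end{theorem}

\begin{proof}
Fix a weighted covering $\calN$ with $|\calN|G_\calN\le2Q_n$.

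\emph{A finite set $\calA\subset D$ that meets every $D_y$, $y\in\calN$, is $3$-norming.} For $v\in V_n$, Cauchy--Schwarz and \eqref{eq:nik} give $\|\nabla v(x)\|\le R_n(x)\|v\|_{2,\mu}\le R_n(x)\|v\|_\infty$. The set $D_y$ is convex with diameter at most $2r_y$, so by \eqref{eq:radius} any two values of $v$ on $D_y$ differ by at most $\frac23\|v\|_\infty$. Hence $\|v\|_\infty\le\|v\|_{\infty,\calA}+\frac23\|v\|_\infty$, as claimed. In particular $\calN$ itself is norming, so $N_n\le|\calN|\le2Q_n$.

\emph{Every $D_y$, $y\in\calN$, has $\nu_n(D_y)\ge1/(2C_DQ_n)$.} If $r_y\ge\Delta$, then $D_y=D$ and this is clear. Otherwise $D_y$ contains the dilate $y+\frac{r_y}{\Delta}(D-y)$, by convexity. Then \eqref{eq:radius} gives
\[
 \int_{D_y}R_n^d\dd x\ge\frac{(r_y/\Delta)^d\,\vol(D)}{G_\calN(3r_y)^d}=\frac{\omega_d}{3^dC_DG_\calN},
 \qquad
 \int_DR_n^d\dd x\le\sum_{z\in\calN}\frac{\omega_dr_z^d}{(3r_z)^d}=\frac{\omega_d|\calN|}{3^d}.
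\]
Dividing, $\nu_n(D_y)\ge1/(C_DG_\calN|\calN|)\ge1/(2C_DQ_n)$.

A union bound over $y\in\calN$ now shows that
\[
 \Pr[\calA_n\text{ is not $3$-norming for }V_n]\le2Q_n\exp\Big(-\frac{M_n}{2C_DQ_n}\Big)\le(2Q_n)^{-2}\le N_n^{-2}.
\]
Since $M_n\le N_n^{p^*+o(1)}$, \eqref{eq:goal} holds with $C_n=3$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{remark}[Classical meshes]
The passage from large $n$ to all $n$ in \cite[Theorem 2.1]{XN} can be done by counting dimensions. Suppose that $\rho_n(v^{-1}(0))=0$ for every $n$ and every nonzero $v\in V_n$. Let $Z_m$ be the space of $v\in V_n$ that vanish at $X_1,\dots,X_m$. Condition on these points. If $Z_m$ contains some $v\ne0$, then $v(X_{m+1})\ne0$ almost surely, so $\dim Z_{m+1}<\dim Z_m$. All our sample sizes satisfy $M_n\ge N_n$, so almost surely $\|\cdot\|_{\infty,\calA_n}$ is a norm on $V_n$ for every $n$. Norms on a finite-dimensional space are equivalent, so the finitely many exceptional $n$ can be absorbed into a larger, now random, constant $k_b$. Then \eqref{eq:wam} holds for all $n\ge0$ with the same exponents.
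\end{remark}

\end{document}
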